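# The Two-User Gaussian Fading Broadcast Channel Without Degradedness: Exact Tightness Conditions for Unequal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the scalar two-user Gaussian broadcast channel with i.i.d. fading known only at the receivers. The fading laws are arbitrary, with finite nonzero second moments. Jafarian and Vishwanath bounded $R_1+wR_2$ by a Gaussian expression under a majorization condition, and proved tightness under a further decodability condition. For $w>1$ and an interior power split, we show that if majorization holds and decodability fails, then no code reaches their bound. This follows from a general converse: if $w>1$ and the gain of Receiver 1 is not constant, the Körner–Marton bound is tight exactly when randomized time division attains it. We also give an explicit necessary and sufficient condition for Gaussian superposition coding to achieve the entire capacity region. A two-state example shows that the UV outer bound can be loose for Gaussian fading channels.

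## I. Introduction

In the Gaussian fading broadcast channel, each receiver knows its own gain and the transmitter knows only the distributions of the gains. The channel is usually not degraded, and its capacity region is open. Early bounds appear in [2], [3]. Tse and Yates [4] found the region within a constant gap, later reduced in [5], and Farsani [6] adapted the UV outer bound [8] to fading. Abbe and Zheng [7] showed that Gaussian inputs can be suboptimal even when the channel is degraded.

The closest work to ours is that of Jafarian and Vishwanath [1]. Their main theorem evaluates the Körner–Marton bound for finitely many fades, provided that a linear program is feasible. The result is the weighted sum-capacity if Receiver 1 can also decode the Gaussian layer meant for Receiver 2. The theorem leaves open what happens when Receiver 1 cannot do so. The transmitter knows that layer, so it might remove the interference by precoding, as it can without fading [15].

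The UV bound cannot settle this question (see Example 1). That bound is known to be loose for certain discrete channels [9]–[11]. Evaluating Marton's inner bound cannot settle it either, since that bound is suboptimal in general [12]. The capacity formula of [13] is for finite alphabets and has auxiliary variables of unbounded size. We therefore argue directly about codes.

Our results, none of which assumes degradedness, are as follows.

- For $w>1$ and an interior stationary power split, any two of majorization, decodability and tightness imply the third. We also determine exactly when a corner point is optimal (Theorem 1).
- If $w>1$ and the gain of Receiver 1 is not constant, the Körner–Marton bound is tight if and only if randomized time division attains it. The optimizer need not be Gaussian (Theorem 2).
- We characterize the channels whose entire capacity region is the Gaussian superposition region (Theorem 3).

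The new converse gives a strict inequality without a numerical gap, and it does not cover $w=1$.

Section II fixes the model, and Section III gives the background and the main theorem. Section IV compares achievable schemes with capacity. The longer proofs are in the appendix.

## II. Channel Model

Receivers 1 and 2 observe, respectively,
$$Y=(H,\;HX+N_1),\qquad Z=(G,\;GX+N_2).$$
The noises are standard Gaussian, as is any variable called $N$ below. The gains satisfy $H,G\ge0$ and $0<\mathbb EH^2,\mathbb EG^2<\infty$. Gains and noises are i.i.d. in time, independent of each other and of the messages. There is no feedback.

A deterministic encoder maps independent uniform messages $M_1,M_2$ to a codeword, with average power at most $Q>0$. Let $S(w)$ be the maximum of $R_1+wR_2$ over the capacity region. We take $w\ge1$, since smaller weights follow by exchanging the receivers. Logarithms are natural, and $\mathsf H$ denotes discrete entropy.

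## III. Background & Main Result

### A. Definitions and Background

Put
$$C_1(v)=\tfrac12\mathbb E\log(1+vH^2),\qquad C_2(v)=\tfrac12\mathbb E\log(1+vG^2).$$
For an input law $P$ with finite second moment, define
$$I_P(s)=I(X;\sqrt sX+N),\quad i_1(P)=\mathbb E I_P(H^2),\quad i_2(P)=\mathbb E I_P(G^2),\quad F=i_1-wi_2 .$$
We write $\pi_A$ for the conditional law of $X$ given an auxiliary variable $A$. Thus $I(X;Y|A)=\mathbb E\,i_1(\pi_A)$.

The Körner–Marton bound [14] states that $S(w)\le K(w)$, where $K(w)$ is the supremum, subject to $\mathbb EX^2\le Q$, of
$$I(X;Y|U)+wI(U;Z)=wI(X;Z)+\mathbb EF(\pi_U).\tag{1}$$
A jointly Gaussian pair with $\operatorname{Var}X=Q$ and $\operatorname{Var}(X|U)=q$ gives the value
$$B(w,q)=C_1(q)+w\,[C_2(Q)-C_2(q)].$$
This is the bound of [1, Theorem 1].

Let $\rho_1=H^2/(1+qH^2)$ and $\rho_2=G^2/(1+qG^2)$. For $\theta\ge0$, define the continuous functions
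$$\Gamma_{w,q}(\theta)=\mathbb E(\rho_1-\theta)^+-w\,\mathbb E(\rho_2-\theta)^+,$$
$$\Phi_w(\theta)=\mathbb E\min(H^2,\theta)-w\,\mathbb E\min(G^2,\theta).$$
An inequality such as $\Phi_w\le0$ is meant for all $\theta\ge0$. The function $r$ of [1] is $r(w,q)=\Gamma_{w,q}(0)=2\,\partial_qB(w,q)$. The *majorization* and *decodability* conditions are
$$\Gamma_{w,q}\ge0,\tag{M}$$
$$C_1(Q)-C_1(q)\ge C_2(Q)-C_2(q).\tag{D}$$

### B. Main Result

**Theorem 1.** *For every channel of Section II, the following hold.*

**Case 1: $w>1$, $0<q<Q$ and $r(w,q)=0$.** *We have $K(w)=B(w,q)$ if and only if (M) holds. Any two of the statements*
$$\text{(M)},\qquad\text{(D)},\qquad S(w)=B(w,q)$$
*imply the third. In particular, if (M) holds and (D) fails, then $S(w)<B(w,q)$.*

**Case 2: $w>1$ and $q=Q$.** *We have $S(w)=C_1(Q)$ if and only if $\Gamma_{w,Q}\ge0$.*

**Case 3: $w\ge1$ and $q=0$.** *We have $S(w)=wC_2(Q)$ if and only if $\Phi_w\le0$ or $\Gamma_{1,Q}\le0$.*

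The proof is in Appendix A.

*Remark 1.* The matrix conditions of [1, Theorem 1] imply (M) in Cases 1 and 2, and $\Phi_w\le0$ in Case 3. In the notation of [1], let $a_1>\dots>a_n$ and $b_j$ be the values of $1/\rho_1$ and $1/\rho_2$, with probabilities $p_i$ and $q_j$. In Cases 1 and 2, take the convex nonincreasing function $\varphi(a)=(1-\theta a)^+$. Summation by parts and Jensen's inequality give
$$\sum_i\frac{p_i}{a_i}\varphi(a_i)\ge w\sum_j\frac{q_j}{b_j}\sum_iA_{ij}\varphi(a_i)\ge w\sum_j\frac{q_j}{b_j}\varphi(b_j),$$
which is (M). In Case 3, take $\varphi(a)=\min(1,\theta a)$, for which both inequalities reverse. The sufficiency statements of Theorem 1 thus recast the Costa-EPI argument of [1]. Our contribution is necessity, above all that of (D).

*Remark 2.* Case 3 at $w=1$, together with its mirror image, decides when the sum-capacity equals a single-user capacity. Corner slopes of discrete broadcast channels were studied through randomized time division by Nair, Kim and El Gamal [21]. Our perturbations at the corners follow that idea.

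**Corollary 1.** *Let $G$ be constant, $w>1$, $0<q<Q$ and $r(w,q)=0$. Then $S(w)\le B(w,q)$, with equality if and only if (D) holds.*

*Proof.* Since $\mathbb E\rho_1=w\rho_2$, Jensen's inequality gives $\mathbb E(\rho_1-\theta)^+\ge(w\rho_2-\theta)^+\ge w(\rho_2-\theta)^+$. So (M) holds. ∎

**Example 1.** Let $G=1$, and let $H^2$ be $1/10$ or $10$ with equal probability. For $q=1/2$ and $w=37/28$ we have $r(w,q)=0$. With $t=Q-\frac12>0$, condition (D) reads
$$\left(1+\tfrac2{21}t\right)\left(1+\tfrac53t\right)\ge\left(1+\tfrac23t\right)^2 .$$
Hence the bound is tight exactly when $Q\le2$.

Theorem 4 of [1] asserts tightness here for every $Q>1/2$, so it does not hold as stated. Its proof applies Jensen's inequality to the logarithm in the wrong direction.

For $Q\ge4$, the unachievable pair $(R_1,R_2)=(C_1(q),\,C_2(Q)-C_2(q))$ lies in the UV outer bound. That bound [8] consists of the pairs that satisfy, for some $(U,V,X)$ with $\mathbb EX^2\le Q$,
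$$R_1\le I(V;Y),\qquad R_2\le I(U;Z),$$
$$R_1+R_2\le\min\{I(U;Z)+I(X;Y|U),\;I(V;Y)+I(X;Z|V)\}.$$
Take the Gaussian pair $(U,X)$ above and $V=X\bmod\sqrt{11}$. The constraints involving $U$ hold with equality.

For the other two constraints, bound divergence by $\chi^2$ and use Parseval's identity. A Gaussian of variance $\sigma^2$, reduced modulo $\sqrt{11}$, then has differential entropy at least
$$\tfrac12\log11-2\sum_{k\ge1}e^{-4\pi^2k^2\sigma^2/11}.$$
Since $\operatorname{Var}(X|Z)\ge4/5$, we get $I(V;Z)<0.12<C_2(q)$, so $I(X;Z|V)>R_2$. Reduction modulo a constant cannot increase differential entropy. Using the strong state alone therefore gives
$$I(V;Y)\ge\tfrac12\Big[\tfrac12\log\tfrac{110}{2\pi e}-10^{-5}\Big]>\tfrac14\log6.3=R_1.$$

## IV. Achievable Scheme

In *randomized time division* [20], both receivers decode a common layer $W$. A label $\tau(W)\in\{1,2\}$ names the receiver that gets the remaining randomness in $X$. Give the common rate to Receiver 2. For $\mathbb EX^2\le Q$, Marton's inner bound [14], with private auxiliaries $X1_{\{\tau=1\}}$ and $X1_{\{\tau=2\}}$ and the usual discretization, achieves
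$$R_1=\mathbb E[1_{\{\tau=1\}}i_1(\pi_W)],\qquad R_2=\min\{I(W;Y),I(W;Z)\}+\mathbb E[1_{\{\tau=2\}}i_2(\pi_W)].$$
The *value* $R_1+wR_2$ of the scheme is
$$wI(X;Z)+\mathbb E[1_{\{\tau=1\}}F(\pi_W)]-w\,[I(W;Z)-I(W;Y)]^+.\tag{2}$$
Superposition coding is the case $\tau\equiv1$. The next theorem is the converse behind Theorem 1.

**Theorem 2.** *Let $w>1$, and suppose that $H$ is not almost surely constant. Then $S(w)=K(w)$ if and only if some randomized time division scheme has value $K(w)$.*

The proof, in Appendix B, does not use Theorem 1.

Now let $\mathcal G$ be the Gaussian superposition region. It is the convex hull of the rectangles
$$0\le R_1\le C_1(q),\qquad 0\le R_2\le\min_{k=1,2}\,[C_k(Q)-C_k(q)],\qquad 0\le q\le Q,\tag{3}$$
and of their counterparts with the receivers exchanged. Put $\delta=C_1-C_2$, so that (D) says $\delta(q)\le\delta(Q)$.

**Theorem 3.** *Label the receivers so that $\delta(Q)\ge0$, and let $q_0$ be the least $q\ge0$ with $\delta(q)=\delta(Q)$. The capacity region equals $\mathcal G$ if and only if both of the following hold:*

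1. *$\Phi_1\ge0$ or $\Gamma_{1,Q}\ge0$.*
2. *For each $q\in(0,q_0)$, the ratio $w_q=\mathbb E\rho_1/\mathbb E\rho_2$ is at least one, and $\Gamma_{w_q,q}\ge0$.*

The proof is in Appendix C.

**Corollary 2.** *Let $G=g$ be constant. The capacity region equals $\mathcal G$ if and only if $H\le g$ almost surely or $r(1,Q)\ge0$.*

*Proof.* Suppose $r(1,Q)\ge0$. For $q\le Q$, the quantity $s/(1+qs)$ is a convex increasing function of $s/(1+Qs)$. Jensen's inequality gives $w_q\ge1$, hence $\delta(Q)\ge0$. It also gives both conditions of Theorem 3, as in Corollary 1.

If $H\le g$, then $(\rho_1-\theta)^+\le(\rho_1/\rho_2)(\rho_2-\theta)^+$. This gives both conditions with the receivers exchanged.

Conversely, suppose the region is $\mathcal G$. If $\delta(Q)\ge0$, condition 1 gives $r(1,Q)\ge0$, because $\Phi_1(g^2)\ge0$ forces $H\ge g$. If $\delta(Q)<0$, the exchanged condition 2 at $\theta=\rho_2$ forces $H\le g$. ∎

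## Appendix

### A. Proof of Theorem 1

We use the following facts from [18], [19]. Let $X\sim P$ have finite variance, and put $V_s=\operatorname{Var}(X\mid\sqrt sX+N)$. Then $I_P'(s)=\frac12\mathbb EV_s$ is continuous on $[0,\infty)$ and tends to zero at infinity. Also, $I_P''(s)=-\frac12\mathbb EV_s^2$ is continuous for $s>0$.

Write $F_q=C_1(q)-wC_2(q)$, so that $B(w,q)=wC_2(Q)+F_q$.

**Lemma 1.** *For $q>0$ and $\rho=s/(1+qs)$, let $\psi(\rho)=I_P(s)-\frac12\log(1+qs)$. Then*
$$F(P)=F_q+\tfrac12r(w,q)(\operatorname{Var}P-q)+\int_0^{1/q}\Gamma_{w,q}(\theta)\,\psi''(\theta)\,d\theta.\tag{4}$$
*If $P$ is Gaussian with variance $q$, then $\psi=0$. Otherwise $\psi''<0$ throughout $(0,1/q)$. In addition,*
$$F(P)=-\int_0^\infty\Phi_w(\theta)\,I_P''(\theta)\,d\theta.\tag{5}$$

*Proof.* Since $ds/d\rho=(1+qs)^2$, differentiation gives $\psi'(0)=\frac12(\operatorname{Var}P-q)$ and
$$\psi''(\rho)=-\tfrac12(1+qs)^2\,\mathbb E\big[((1+qs)V_s-q)^2\big].$$
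The second derivative of the log-density of $\sqrt sX+N$ is $sV_s-1$. If $\psi''(\rho)=0$, this equals $-1/(1+qs)$, so $P$ is Gaussian with variance $q$.

Taylor's formula gives
$$\psi(\rho)=\psi'(0)\rho+\int(\rho-\theta)^+\psi''(\theta)\,d\theta,\qquad I_P(s)=-\int\min(s,\theta)\,I_P''(\theta)\,d\theta.$$
Averaging over each gain by Tonelli's theorem, and subtracting, proves (4) and (5). ∎

The perturbations use rare large pulses, as in flash signaling [22].

**Lemma 2.** *Fix $\theta>0$ and $q\in(0,Q]$. There are laws $P_v$ and $P_v^0$ with second moment $Q$, with $P_v$ non-Gaussian, such that as $v\to0$,*
$$i_k(P_v)=C_k(q)-\tfrac v2\,\mathbb E(\rho_k-\theta)^++o(v),\qquad F(P_v^0)=\tfrac v2\,\Phi_w(\theta)+o(v).$$

*Proof.* Let $\xi$ equal $a=\sqrt{2\log(1/p)/\theta}$ with probability $p$, and zero otherwise. Put $v=pa^2$ and let $p\to0$. We claim that $I_\xi(s)/v\to\frac12\min(s,\theta)$.

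The upper bound follows from $I_\xi(s)\le sv/2$ and $\mathsf H(\xi)\sim\theta v/2$. For the lower bound, monotonicity lets us assume $0<s\le\theta$. Fix $c\in(0,1)$ and consider the event $E=\{\sqrt s\xi+N>c\sqrt s\,a\}$. Then $\Pr(E\mid\xi=a)\to1$ and $\Pr(E)\le2p^{c^2s/\theta}$. By data processing,
$$I_\xi(s)\ge p\Big[\Pr(E\mid\xi=a)\log\frac1{\Pr(E)}-\log2\Big]\ge(1-o(1))\,\frac{c^2sv}2.$$
Letting $c\to1$ proves the claim.

Let $P_v^0$ be the law of $\xi$, and let $P_v$ be its convolution with $\mathcal N(0,q-v)$. Translate each law to have second moment $Q$, which changes no mutual information. We have
$$I_{P_v}(s)=\tfrac12\log(1+s(q-v))+I_\xi\Big(\frac s{1+s(q-v)}\Big).$$
The function $I_\xi/v$ is $\frac12$-Lipschitz and vanishes at zero. Dominated convergence gives both expansions. ∎

**Lemma 3.** *If $P$ has second moment $Q$, then*
$$i_k\big((1-\epsilon)\mathcal N(0,Q)+\epsilon P\big)=C_k(Q)-o(\epsilon).$$

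*Proof.* The finite number $e_k(P)=C_k(Q)-i_k(P)$ is the divergence between the output laws of $P$ and $\mathcal N(0,Q)$. It equals $\mathbb Eu(L)$ under the latter law, where $L$ is the likelihood ratio and $u(x)=x\log x-x+1$. For the mixture, $L$ becomes $1+\epsilon(L-1)$. The ratio $u(1+\epsilon(L-1))/\epsilon$ tends to zero, and by convexity it is at most $u(L)$. Dominated convergence applies. ∎

**Sufficiency.** Assume (M) in Case 1 or Case 2. Apply (4) to $\pi_U$ and take expectations. The variance term vanishes in Case 1. In Case 2 it is nonpositive, because $r(w,Q)\ge0$. Hence (1) gives $K(w)=B(w,q)$. This value is achieved by (3) under (D) in Case 1, and by single-user coding in Case 2. The argument also holds at $w=1$.

In Case 3, if $\Phi_w\le0$, then (5) gives $F\le0$, so $K(w)=wC_2(Q)$. If $\Gamma_{1,Q}\le0$, apply the preceding paragraph at weight one with the receivers exchanged. It gives $R_1+R_2\le C_2(Q)$. Either way, $S(w)=wC_2(Q)$.

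**Necessity of (D) in Case 1.** Assume (M) and $S(w)=B(w,q)$. Two situations are immediate:

- If $H$ is constant, (M) at $\theta=\rho_1$ gives $G\le H$, and (D) follows.
- If $\Gamma_{w,q}\equiv0$, then $F$ is constant by (4). It vanishes at point masses, so $C_1=wC_2$, and (D) follows.

Otherwise Lemma 1 gives $F(P)\le F_q$, with equality only for Gaussians of variance $q$. Taking a point mass shows that $F_q>0$.

Since $S(w)=K(w)$, Theorem 2 supplies a scheme whose value (2) is $wC_2(Q)+F_q$. Each of the three terms of (2) must then be maximal. Thus $X\sim\mathcal N(0,Q)$, $\tau=1$ almost surely, $\pi_W$ is Gaussian with variance $q$, and $I(W;Y)\ge I(W;Z)$. The last inequality is (D).

**Necessity of (M) in Case 1.** If (M) fails, Lemma 2 gives a law $P$ of second moment $Q$ with $F(P)>F_q$. Put $q'=q-\lambda\epsilon$ and $\tau\equiv1$. With probability $\epsilon$, let $W$ be a special symbol and $X\sim P$. Otherwise let $W\sim\mathcal N(0,Q-q')$ and $X\sim\mathcal N(W,q')$. By Lemma 3 and $r(w,q)=0$,
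$$wI(X;Z)+\mathbb EF(\pi_W)=B(w,q)+\epsilon\,[F(P)-F_q]+o(\epsilon).$$
Hence $K(w)>B(w,q)$. Moreover,
$$I(W;Y)-I(W;Z)=\delta(Q)-\delta(q)+\epsilon\,[\lambda\delta'(q)+\delta(q)-i_1(P)+i_2(P)]+o(\epsilon).$$
Here $\delta'(q)=(w-1)C_2'(q)>0$. Under (D), a large fixed $\lambda$ makes this difference positive for small $\epsilon$. Then (2) gives $S(w)>B(w,q)$.

**Necessity in Case 2.** If $\Gamma_{w,Q}\ge0$ fails, Lemma 2 gives $P$ with $0<e_1(P)<we_2(P)$. Let $W$ select $P$ with probability $\epsilon$ and $\mathcal N(0,Q)$ otherwise, and put $\tau\equiv1$. By Lemma 3, the value is
$$C_1(Q)+\epsilon\,[w\min\{e_1(P),e_2(P)\}-e_1(P)]+o(\epsilon).$$
This exceeds $C_1(Q)$ for small $\epsilon$.

**Necessity in Case 3.** If both conditions fail, Lemma 2 gives laws $P,P'$ of second moment $Q$ with $F(P)>0$ and $e_1(P')>e_2(P')$. Let $W$ select $P$, $P'$ and $\mathcal N(0,Q)$ with probabilities $\epsilon$, $\lambda\epsilon$ and $1-\epsilon-\lambda\epsilon$. Put $\tau=1$ only when $P$ is selected. By Lemma 3,
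$$I(W;Y)-I(W;Z)=\epsilon\,[(e_1-e_2)(P)+\lambda(e_1-e_2)(P')]+o(\epsilon).$$
This is positive for large fixed $\lambda$ and small $\epsilon$. The value (2) is then $wC_2(Q)+\epsilon F(P)+o(\epsilon)>wC_2(Q)$. ∎

### B. Proof of Theorem 2

A code that meets $K(w)$ must serve Receiver 1 with no loss from interference. We apply the telescoping argument of Gel'fand and Pinsker [16] to a vanishing fraction of the block. Two fade values then force Receiver 1 to learn the interference wherever its own signal is present. The side information we introduce is in the spirit of auxiliary receivers [10] and of the perturbation method of [23]. Gaussian precoding under fading was studied in [17].

On probability laws on $\mathbb R$, let $d$ be the transport distance for the cost $\min(|x-x'|,1)$. It metrizes weak convergence, is jointly convex, and is at most one. The set $\mathcal P_L$ of laws with second moment at most $L$ is compact.

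Call a random law *admissible* if its expected second moment is at most $Q$. Such a law lies outside $\mathcal P_L$ with probability at most $Q/L$. Admissible random laws therefore form a tight family, and their limits are admissible.

Let $\phi$ be the standard Gaussian density, and put $f_h(y|P)=\int\phi(y-hx)P(dx)$. This function is positive and jointly continuous in $(y,P)$.

**Lemma 4.** *There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that:*

*(a) $\mathbb E|i_k(\pi)-i_k(\pi')|\le\omega(\mathbb Ed(\pi,\pi'))$ for admissible $\pi,\pi'$ and $k=1,2$;*

*(b) $\mathbb Ed(\pi_A,\pi_{A,U})\le\omega(\min\{I(U;Y|A),I(U;Z|A)\})$ whenever $\mathbb EX^2\le Q$.*

*Proof.* (a) The inequality $0\le-f_h\log f_h\le|y|f_h+e^{-|y|}$ makes the tails of the output entropy uniformly small on $\mathcal P_L$. Hence $I_P(h^2)$ is continuous there. By dominated convergence and compactness, $i_k$ is uniformly continuous on $\mathcal P_L$. Also $i_k(P)\le\frac12\log(1+c\int x^2dP)$ for a constant $c$. So the contribution from outside $\mathcal P_L$ vanishes uniformly as $L\to\infty$.

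(b) Choose $h>0$ with $\Pr(H\ge h)>0$ and $\Pr(G\ge h)>0$. If the minimum is small, so is $I(U;hX+N|A)$. By Pinsker's inequality, $f_h(\cdot|\pi_A)$ and $f_h(\cdot|\pi_{A,U})$ are then close in expected $L^1$ distance. The map $P\mapsto f_h(\cdot|P)\in L^1$ is continuous and injective on $\mathcal P_L$, so its inverse is uniformly continuous. Let $L\to\infty$. ∎

The next lemma is the only place where $H$ must be nonconstant.

**Lemma 5.** *Consider a sequence of tuples $(W,V,J,X)$, with $V$ and $J$ finite-valued and $\mathbb EX^2\le Q$. Suppose that*
$$I(V;Y|W)-I(V;J|W)\ge I(X;Y|J)-o(1).\tag{6}$$
*Let $J'$ be a conditionally independent copy of $J$ given $W$, and write $\pi_j$ for the law of $X$ given $J=j$. In every subsequential limit $(\pi,\pi')$ of $(\pi_J,\pi_{J'})$, almost surely either $\pi=\pi'$ or both are point masses.*

*Proof.* We pass to subsequences freely, and take $J'$ independent of $(V,J,X)$ given $W$. Introduce the following conditional laws:

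- $k(v|j,u)$ is the law of $V$ given $J=j$ and $W=u$;
- $b_h(v|y,u)$ is the law of $V$ given $hX+N=y$ and $W=u$;
- $\mu(dx|v,j,u)$ is a fixed version of the law of $X$ given $(V,J,W)$.

Draw $(W,J)$ from its true law, and complete it by either of the probability kernels
$$k(v|j,u)\,\mu(dx|v,j,u)\,\phi(y-hx)\,dy,\qquad b_h(v|y,u)\,\mu(dx|v,j,u)\,f_h(y|\pi_j)\,dy.$$
The divergence of the first joint law from the second is
$$\Delta(h)=I(X;hX+N|J)+\mathsf H(V|hX+N,W)-\mathsf H(V|J,W)\ge0.$$
By (6), $\mathbb E\Delta(H)\to0$. Along a subsequence, $\Delta(h)\to0$ for almost every value of $H$. Fix two such values $0\le h_1<h_2$.

Dropping $(v,x)$ from the two laws shows that $I(W;Y|J)\le\mathbb E\Delta(H)$. So Lemma 4(b) gives
$$\mathbb Ed(\pi_{J,W},\pi_J)\to0.\tag{7}$$

Let $h\in\{h_1,h_2\}$. The function $f_h$ is bounded away from zero on $[-1,1]\times\mathcal P_L$. Pinsker's inequality therefore shows that
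$$\zeta(J,W):=\sum_v\int\mu(dx|v,J,W)\int_{-1}^1\Big|k(v|J,W)\frac{\phi(y-hx)}{f_h(y|\pi_J)}-b_h(v|y,W)\Big|\,dy$$
tends to zero in probability. So does $\zeta(J',W)$.

Draw $X'$ from $\mu(\cdot|V,J',W)$ with fresh randomness, and put $\Lambda=k(V|J',W)/k(V|J,W)$. Neither $X'$ nor $\Lambda$ depends on $h$. By the triangle inequality through $b_h$, the conditional expectation of
$$\int_{-1}^1\Big|\frac{\phi(y-hX)}{f_h(y|\pi_J)}-\Lambda\frac{\phi(y-hX')}{f_h(y|\pi_{J'})}\Big|\,dy$$
given $(W,J,J')$ is at most $\zeta(J,W)+\zeta(J',W)$.

Multiply the integrand by $f_h(y|\pi_{J'})/\phi(y-hX)$, whose supremum on $[-1,1]$ is bounded in probability. With $g_h(y)=f_h(y|\pi_{J'})/f_h(y|\pi_J)$, we obtain
$$\int_{-1}^1\Big|g_h(y)-\Lambda\, e^{\,h(X'-X)y-h^2(X'^2-X^2)/2}\Big|\,dy\to0\quad\text{in probability}.\tag{8}$$

With probability close to one, $1/M\le g_h\le M$ on $[-1,1]$ for a large constant $M$. If the integral in (8) is also below $1/(4M)$, the exponential term lies in $[1/(2M),2M]$ at some point of $[-1,-\frac12]$ and at some point of $[\frac12,1]$. Taking $h=h_2$ shows that $X'$ and $\Lambda$ are tight.

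Pass to a limit in distribution $(\pi,\pi',X,X',\Lambda)$ of $(\pi_J,\pi_{J'},X,X',\Lambda)$. The integral in (8) is a continuous function of this tuple, so it vanishes almost surely in the limit, for both $h_1$ and $h_2$. Before the limit, the law of $X$ given $(W,J,J')$ is $\pi_{J,W}$. Hence, by (7), the limiting law of $X$ given $(\pi,\pi')$ is $\pi$.

In the limit, put $t=X'-X$. Then
$$t=\frac{(\log g_{h_2})'(0)}{h_2},\qquad t\,(2X+t)=\frac{2}{h_2^2-h_1^2}\log\frac{g_{h_1}(0)}{g_{h_2}(0)}.$$
Both right-hand sides are functions of $(\pi,\pi')$.

- On $\{t\ne0\}$, the variable $X$ is a function of $(\pi,\pi')$, so $\pi$ is a point mass.
- On $\{t=0\}$, the analytic function $g_{h_2}$ is constant on $[-1,1]$, and hence on $\mathbb R$. It is a ratio of probability densities, so it equals one, and $\pi=\pi'$.

Since $(\pi,\pi')$ is exchangeable, $\pi'$ is also a point mass on $\{\pi\ne\pi'\}$. ∎

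We now prove the theorem. The "if" part follows from achievability. For the other part, suppose $S(w)=K(w)$. By Fano's inequality, there are codes of length $n\to\infty$ with
$$\mathsf H(M_1)+w\mathsf H(M_2)=nK(w)+o(n),\qquad \mathsf H(M_1|Y^n)+\mathsf H(M_2|Z^n)=o(n).$$
Reorder the coordinates by an independent uniform permutation $\Pi$, known to everyone. All $X_i$ then have the same law, with second moment at most $Q$. Information quantities conditioned on $\Pi$ are invariant under relabeling of the coordinates.

**Step 1: the slack terms vanish.** Put
$$A_i=(\Pi,M_2,Y^{i-1}),\qquad A_i'=(\Pi,M_2,Z_{i+1}^n),\qquad U_i=(A_i,A_i').$$
The Csiszár sum identity gives
$$\Sigma:=\sum_iI(U_i;Y_i|A_i)=\sum_iI(U_i;Z_i|A_i').$$
Let $\Sigma'=\sum_iI(X_i;Z_i)-I(X^n;Z^n|\Pi)\ge0$. Expanding $I(M_1;Y^n|\Pi,M_2)$ and $I(M_2;Z^n|\Pi)$ yields
$$\mathsf H(M_1)=\sum_iI(X_i;Y_i|U_i)+\Sigma+o(n),$$
$$\mathsf H(M_2)=\sum_iI(U_i;Z_i)-\Sigma-\Sigma'+o(n).$$
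For each $i$, the value (1) of $(U_i,X_i)$ is at most $K(w)$. Since $w>1$, we conclude that
$$\Sigma+\Sigma'=o(n),\qquad\sum_i\big[wI(X_i;Z_i)+\mathbb EF(\pi_{U_i})\big]=nK(w)-o(n).\tag{9}$$

**Step 2: a short prefix fixes the posterior laws.** Let $\alpha_i=I(X_i;Y_i|A_i)$ and $\alpha_i'=I(X_i;Y_i|A_i')$. These lie in $[0,C_1(Q)]$. By symmetry, $\alpha_i$ is nonincreasing and $\alpha_i'$ is nondecreasing.

Apply Lemma 4(b), with a uniform index included in the conditioning. Since $\Sigma=o(n)$, both $\pi_{A_i}$ and $\pi_{A_i'}$ approach $\pi_{U_i}$ on average. Lemma 4(a) then gives $t_n:=\sum_i|\alpha_i-\alpha_i'|=o(n)$.

Choose a positive integer $m=o(n)$ with $t_n/m\to0$. As $\alpha_i-\alpha_i'$ is nonincreasing,
$$\alpha_{m+1}-\alpha'_{m+1}\le t_n/m,\qquad \alpha_{n-m}-\alpha'_{n-m}\ge-t_n/m.$$
Thus $\alpha_{m+1}-\alpha_{n-m}\le2t_n/m$. With $\alpha=\alpha_{m+1}$, this gives
$$\sum_i|\alpha_i-\alpha|=o(n).\tag{10}$$

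Put $A=(\Pi,M_2,Y^m)$. For $j>m$, let $\sigma_j$ be the law of $X_j$ given $A$. These random laws are identically distributed, and $I(X_j;Y_j|A)=\alpha$. By (9) and (10),
$$\sum_{j>m}I(U_j;Y_j|A)\le\sum_{j>m}(\alpha-\alpha_j)+\Sigma=o(n).$$
Lemma 4(b) now gives
$$\sum_{j>m}\mathbb Ed(\sigma_j,\pi_{U_j})=o(n).\tag{11}$$
Along a subsequence, the distribution of $\sigma_j$ converges to some $\nu$.

**Step 3: precoding is lossless at the end of the block.** Choose a positive integer $\ell=o(n)$ such that the sum in (10) and $\mathsf H(M_1|\Pi,Y^n)$ are both $o(\ell)$.

Partition $\mathcal P_L$ into finitely many Borel cells of diameter at most $1/L$, and add its complement as one more cell. Let $L\to\infty$ so slowly that the number $\kappa$ of cells satisfies $\ell\log\kappa=o(n)$. Let $J_j$ be the cell containing $\sigma_j$. Then $\pi_{J_j}=\mathbb E[\sigma_j|J_j]$, and convexity gives $\mathbb Ed(\pi_{J_j},\sigma_j)\le(1+Q)/L$. In particular, $I(X_j;Y_j|J_j)=\alpha+o(1)$.

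For $i>n-\ell$, put $W_i=(\Pi,Y^{i-1},J_{i+1}^n)$. Every $J_j$ is a function of $A$, and $n-\ell\ge m$ for large $n$. Telescoping gives
$$\begin{aligned}\sum_{i>n-\ell}\big[I(M_1;Y_i|W_i)-I(M_1;J_i|W_i)\big]&=\mathsf H(M_1|\Pi,Y^{n-\ell},J_{n-\ell+1}^n)-\mathsf H(M_1|\Pi,Y^n)\\&\ge\mathsf H(M_1|\Pi,Y^{n-\ell},M_2)-o(\ell)\\&\ge\sum_{i>n-\ell}\alpha_i-o(\ell)=\ell\alpha-o(\ell).\end{aligned}$$
So, for some index $i>n-\ell$, the tuple $(W_i,M_1,J_i,X_i)$ satisfies (6). Fix this $i$.

Let $\sigma'$ be a conditionally independent copy of $\sigma_i$ given $W_i$, and let $J'$ be its cell. The pairs $(\sigma_i,\sigma')$ and $(\pi_{J_i},\pi_{J'})$ have the same limits. By Lemma 5, in each limit the two laws are equal or are both point masses.

**Step 4: Receiver 1 learns a coarse description of the laws.** Fix $\eta>0$. Choose a finite partition of the space of laws, independent of $n$ and with $\nu$-null boundaries, whose cells are as follows:

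- cell $0$ contains all point masses, and each of its members is within $\eta$ of a point mass;
- one exceptional cell has $\nu$-measure below $\eta$;
- all other cells have diameter at most $\eta$.

Such a partition is obtained from a neighborhood of the point masses and finitely many small balls covering a compact set, with radii chosen to give null boundaries.

Let $\beta_j$ be the cell of $\sigma_j$, and put $\beta=(\beta_{m+1},\dots,\beta_n)$. By Step 3 and the portmanteau theorem, $\sigma_i$ and $\sigma'$ lie in the same cell with probability tending to one. Data processing and Fano's inequality give $\mathsf H(\beta_i|W_i)\to0$.

For $m<j\le i$, exchanging coordinates $j$ and $i$ shows that
$$\mathsf H(\beta_j|\Pi,Y^n,J_{i+1}^n)=\mathsf H(\beta_i|\Pi,Y^n,J_{i+1}^n)\le\mathsf H(\beta_i|W_i).$$
There are fewer than $\ell$ indices $j>i$. Therefore
$$\mathsf H(\beta|\Pi,Y^n)\le\ell\log\kappa+O(\ell)+n\,\mathsf H(\beta_i|W_i)=o(n).\tag{12}$$

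**Step 5: construction of the scheme.** Put $\Omega=(\Pi,Y^m,\beta)$. Let $\bar X,\bar Y,\bar Z$ denote coordinates $m+1,\dots,n$. By (12),
$$I(\Omega;\bar Y|\Pi)\ge\mathsf H(\beta|\Pi,Y^m)-o(n),$$
whereas
$$I(\Omega;\bar Z|\Pi)\le mC_1(Q)+\mathsf H(\beta|\Pi,Y^m).$$
We also have $I(\bar X;\bar Y|\Pi)\le\sum_{j>m}I(X_j;Y_j)$ and $I(\bar X;\bar Z|\Pi)\ge\sum_{j>m}I(X_j;Z_j)-\Sigma'$. These four inequalities give
$$I(\bar X;\bar Y|\Omega)-I(\bar X;\bar Z|\Omega)\le\sum_{j>m}[I(X_j;Y_j)-I(X_j;Z_j)]+o(n).\tag{13}$$
With $\tilde W_j=(\Omega,Y_{m+1}^{j-1},Z_{j+1}^n)$, the left side telescopes to
$$\sum_{j>m}[I(X_j;Y_j|\tilde W_j)-I(X_j;Z_j|\tilde W_j)].$$

Let $j$ be uniform on $\{m+1,\dots,n\}$, and set $W=(j,\tilde W_j)$, $U=(j,U_j)$, $X=X_j$ and $\sigma=\sigma_j$. Then $W$ is a function of $U$, and (13) says that
$$I(W;Y)\ge I(W;Z)-o(1).\tag{14}$$

Put $\tau=2$ if $\beta_j=0$, and $\tau=1$ otherwise. Let $\hat\pi$ equal $\pi_W$ on $\{\tau=1\}$, and the point mass at $X$ on $\{\tau=2\}$. Then $\hat\pi$ is admissible, and $\mathbb EF(\hat\pi)=\mathbb E[1_{\{\tau=1\}}F(\pi_W)]$. We compare $\hat\pi$ with $\pi_U$.

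By (11) and convexity, $\pi_U$ and $\pi_W$ are within $o(1)$, in expected distance, of $\sigma$ and $\mathbb E[\sigma|W]$ respectively. The variable $W$ determines the cell of $\sigma$, which leaves three cases:

- On a small cell, $d(\mathbb E[\sigma|W],\sigma)\le\eta$.
- The exceptional cell has probability at most $\eta+o(1)$.
- On cell $0$, the triangle inequality bounds $\mathbb E[d(\hat\pi,\pi_U)\mid U]$ by twice the distance from $\pi_U$ to the point masses. This is at most $2\eta+2d(\pi_U,\sigma)$.

Hence $\mathbb Ed(\hat\pi,\pi_U)\le3\eta+o(1)$. By (9), (14) and Lemma 4(a), the value (2) of this scheme is at least
$$K(w)-(1+w)\,\omega(4\eta)-o(1).$$

Letting $\eta\to0$ gives schemes whose values tend to $K(w)$. Along a subsequence, their pairs $(\pi_W,\tau)$ converge in distribution to some $(\pi,\tau)$. Take this limit as the new $W$, and draw $X$ from $\pi$. By the Skorokhod representation, convexity of $d$ and Lemma 4(a), every term of (2) converges. The limiting scheme therefore has value $K(w)$. ∎

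### C. Proof of Theorem 3

By Case 3 of Theorem 1, with the receivers exchanged, condition 1 is equivalent to $S(1)=C_1(Q)$. For $q\le q_0$, condition (D) holds, so
$$\mathbf R(q)=(C_1(q),\,C_2(Q)-C_2(q))\in\mathcal G.$$

**Sufficiency.** For $0<q<q_0$, condition 2 and the sufficiency argument of Appendix A show that $\mathbf R(q)$ maximizes $R_1+w_qR_2$ over the capacity region. By condition 1, the segment from $\mathbf R(q_0)$ to $(C_1(Q),0)$ maximizes the sum rate. The curve and the segment join the two corner points and lie in $\mathcal G$. So $\mathcal G$ is the whole region.

**Necessity.** Suppose the capacity region is $\mathcal G$. Its largest sum rate is $C_1(Q)$, which gives condition 1. Assume $q_0>0$, since otherwise condition 2 is empty. Then $\delta(Q)>0$.

For $w\ge1$, the exchanged rectangles have weighted sum at most $wC_2(Q)=B(w,0)$. The rectangles (3) with $q\ge q_0$ satisfy $R_1+R_2\le C_1(Q)$ and $R_2\le C_2(Q)-C_2(q_0)$, so their weighted sum is at most $B(w,q_0)$. Hence
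$$S(w)=\max_{0\le q\le q_0}B(w,q).\tag{15}$$

Suppose first that $\Phi_w\equiv0$ or $\Gamma_{w,q}\equiv0$ for some $w>1$ and some $q$. Differentiating in $\theta$ shows that the law of $H$ is $w$ times the law of $G$ on $(0,\infty)$. Then $\Gamma_{w,q}\equiv0$ for every $q$, and condition 2 holds. We exclude this case from now on.

We claim that the maximizer in (15) is unique. At $w=1$ it is $q_0$, by the definition of $q_0$. For $w>1$, it suffices to show that any maximizer below $q_0$ is the only one.

- If $q\in(0,q_0)$ is a maximizer, then $r(w,q)=0$. Case 1 of Theorem 1 gives (M), and Lemma 1 gives uniqueness.
- If $0$ is a maximizer, Case 3 applies. The alternative $\Gamma_{1,Q}\le0$ would give $S(1)=C_2(Q)<C_1(Q)$, which is impossible. Thus $\Phi_w\le0$, and (5) gives $F_q<0$ for every $q>0$.

A unique maximizer on a compact interval depends continuously on $w$. It equals $q_0$ at $w=1$ and tends to zero as $w\to\infty$. So every $q\in(0,q_0)$ is the maximizer for some $w>1$. Stationarity gives $w=w_q$, and Case 1 of Theorem 1 gives $\Gamma_{w_q,q}\ge0$. This is condition 2. ∎
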